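# Intact-VAE with an Unrestricted Decoder: A Sharp Threshold in the Latent Dimension for Analytic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Intact-VAE models treatment effects with an $n$-dimensional Gaussian latent variable whose means and variances depend on $m$ covariates. Its theory needs both an exact fit and an identifiable model. For continuous covariates, analytic priors and unrestricted stochastic decoders, we show that both properties change at $n=m$.

Every conditional law that is uniformly analytic in the covariates and has bounded likelihood ratios is fitted exactly with $n=m$, by a continuum of inequivalent priors that all satisfy the usual rank condition. One such law, of a scalar score, cannot be fitted with $n<m$, even by Gaussian mixture priors. Conversely, for $n<m$ and under nondegeneracy conditions on the true model, the prior is identifiable up to permutations, coordinatewise affine maps and constant variance shifts. Finally, we give a confounded process, with bounded mean outcomes and known noise, whose average effect is point identified at latent dimension $m-1$ but fills the open no-assumption interval at dimension $m+1$.

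## 1 Introduction

The effect of a treatment is hard to learn from observational data when an unrecorded variable influences both treatment and outcome. One approach represents that variable by the latent variable of a generative model. This is informative only if the model can reproduce the data and all models that do so agree on the effect.

Wu and Fukumizu (2021), henceforth WF, take this approach with Intact-VAE. Covariates enter through a factorized Gaussian prior, and the decoder does not see them. The identification theorem of WF assumes an *exact fit*, with latent dimension at least that of the true prognostic score. Their balanced estimator also uses *model identifiability*, which follows from an injective decoder, fixed noise and a rank condition on the prior.

Their practice goes beyond this theory. WF recommend generous latent dimensions and use 10 or 20 for scalar outcomes, where no continuous decoder mean is injective. They learn the noise and conjecture that identifiability survives. They also suggest that the map between true and learned scores need not be injective.

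In this work, we ask how far these extensions can go when the decoder is unrestricted. The deciding quantity is the dimension $m$ of the *covariate*, even when the score is scalar. Our main **contributions** are:

1) A construction that fits every regular law (Definition 2) exactly with $n=m$, using inequivalent priors that satisfy the rank condition (Theorem 1);
2) A matching lower bound $n\ge m$, and a $C^\infty$ law that no finite $n$ can fit (Theorem 2);
3) Identifiability of nondegenerate analytic models as soon as $m\ge n+1$, which shows that the threshold in 1) is sharp (Theorem 3), and consequences for treatment effects (Theorem 4).

### 1.1 Related Work

**Identifiability of latent variable models.** The identifiability theorem of WF adapts iVAE (Khemakhem et al., 2020), and their later version keeps injectivity (Wu and Fukumizu, 2022). Injectivity has been relaxed for piecewise affine decoders with mixture priors (Kivva et al., 2022; Wu, 2026). Unknown additive noise can be handled through dependence between observations (Hälvä et al., 2021). General noise is allowed when there are three conditionally independent measurements (Hu and Schennach, 2008; Zheng et al., 2025; Sahani, 2026). We use one, possibly scalar, outcome and find the exact number of continuous covariates needed. The heat equation satisfied by Gaussian densities obstructs identification of mixing measures (Le et al., 2026). Here it is the source of identification.

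**Comparison of experiments.** An exact fit says that the data are a garbling of a Gaussian experiment (Blackwell, 1953). The closest constructions are those of Lou et al. (2024, 2025), who invert the smoothing of the source model to obtain a signed kernel. From a Gaussian location source, they get approximate reductions. We borrow the inversion idea, apply it to a *scale* source, and get exact ones. Our derivative count is in the tradition of Hilbert's thirteenth problem. The comparison of growth rates in Theorem 3 is inspired by multiplicities of modules of differential operators (Bernstein, 1972).

**Causal inference with proxies.** Miao et al. (2018) identify effects from two proxies. Rissanen and Marttinen (2021) exhibit failures of CEVAE (Louizos et al., 2017). Our negative result for effects reaches the bounds of Manski (1990).

## 2 Setup: Identifiability and Treatment Effects

The covariate $x$ ranges over $\mathcal X=[-1,1]^m$. A *prior* of dimension $n$ is a family
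$$N_x=\mathcal N\big(h(x),\operatorname{diag}k(x)\big),$$
with $h$ and $k>0$ real-analytic near $\mathcal X$. A *decoder* is any Markov kernel $K$ from $\mathbb R^n$ to a standard Borel space. The model *fits* the conditional law $(P_x)$ of an observed variable $W$ if
$$P_x=N_xK:=\int K(\cdot\mid z)\,N_x(dz)\qquad\text{for all }x\in\mathcal X .$$
Intact-VAE consists of one such model for each treatment arm. It is *balanced* if both arms use the same prior. The *rank condition* of WF (their Theorem 4) says that the $2n+1$ functions $1,\ h_i/k_i,\ 1/k_i$ are linearly independent.

**Definition 1 (Equivalent priors).** Two priors are equivalent if, after a permutation of coordinates,
$$h_i'=a_ih_i+b_i,\qquad k_i'=a_i^2k_i+c_i \tag{1}$$
for constants $a_i\neq0$, $b_i$, $c_i$.

The shift $c_i$ is unavoidable, because an unrestricted decoder can add Gaussian noise to $z$ itself.

For hidden confounding we use the proxy design from Section 5.1 of WF, without injectivity. A *proxy model* is
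$$Z\mid X=x\sim N_x,\qquad T\mid Z,X\sim\operatorname{Bern}(\pi(Z)),\qquad Y(t)=f_t(Z)+\epsilon_t .$$
Here $\pi:\mathbb R^n\to(0,1)$ and $f_t:\mathbb R^n\to[0,1]$ are measurable. The noise is centered Gaussian, has known variance, and is independent of $(X,Z,T)$.

We observe $(X,T,Y(T))$. By deconvolution, this determines the conditional law of $W=(T,B)$, where $B=f_T(Z)$. The average treatment effect (ATE) is $\nu=\mathbb E[Y(1)-Y(0)]$. Boundedness alone gives Manski's interval
$$\nu_-\le\nu\le\nu_-+1,\qquad \nu_-=-\mathbb E\,[\,T(1-B)+(1-T)B\,].$$

## 3 Fitting the Observational Law

### 3.1 Motivation

The prior has $2n$ parameters, so one might expect $2n\ge m$ to suffice. However, $\partial_{k_i}=\frac12\partial_{h_i}^2$ on Gaussian densities, and every decoder preserves this relation. Means and variances therefore cannot carry unrelated information.

Our construction puts the covariate into the scale of $Z$. Then $\log|Z|$ is a location family whose characteristic function decays only exponentially. Such noise can be deconvolved from any bounded analytic function on a wide enough strip. This suggests the following class.

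**Definition 2 (Regular law).** The law $(P_x)$ is regular if $P_x(dw)=p(w\mid x)\,\mu(dw)$ for a probability measure $\mu$, where

i) all the functions $p(w\mid\cdot)$ extend holomorphically to one complex neighborhood of $\mathcal X$, on which $|p|\le C$;

ii) $p\ge c>0$ on $\mathcal X$.

Examples are finite outcomes with positive analytic probabilities, and Gaussians with analytic parameters truncated to a fixed bounded interval. An arbitrarily small contamination makes any of our models regular (Lemma 1).

### 3.2 Construction

For $L>1$ and $M>0$, define a prior of dimension $n\ge m$ by
$$h_i=\sigma_i,\quad k_i=\sigma_i^2,\qquad \sigma_i(x)=\Big(\frac{L+x_i}{L-x_i}\Big)^{M/2}\ \ (i\le m),\qquad \sigma_{m+j}=\sigma_1^{2j+1}\ \ (j\ge1). \tag{2}$$

**Theorem 1 (Exact fit for $n\ge m$).** *Let $(P_x)$ be regular and $n\ge m$. For every $L>1$ close enough to 1 and all sufficiently large $M$:*

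1) *the prior (2) fits $(P_x)$ with a decoder that is continuous in total variation;*
2) *these priors satisfy the rank condition, and different values of $M$ give inequivalent priors;*
3) *if $n\ge m+2$, the decoder can instead be a deterministic measurable map. The same holds for $n=m+1$ if the last latent coordinate is replaced by a standard normal.*

The prior depends on the data only through the choice of two numbers. If both treatment arms are regular, one choice serves both. Thus, for $n\ge m$, Gaussianity, balance and the rank condition together place *no restriction* on regular data.

### 3.3 Lower Bound

The lower bound allows much richer priors. Say that a decoder $K$ *reaches* $x$ if $P_x=QK$ for some finite mixture $Q$ of nondegenerate Gaussians on $\mathbb R^n$. The covariances may be full. The parameters and the number of components may depend on $x$ arbitrarily.

Fix real numbers $\omega_1,\omega_2,\dots$ that are linearly independent over $\mathbb Q$.

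**Theorem 2 (Necessary dimension).**

1) *For the regular law*
$$p(b\mid x)\propto\exp\Big(\sum_{i=1}^m x_ie^{\omega_ib}\Big),\qquad b\in[0,1],$$
*every decoder with $n<m$ reaches only a Lebesgue-null set of covariates.*
2) *For $m=1$, there is a jointly $C^\infty$ density $p(b\mid x)\ge\frac12$ on $[0,1]$ such that every decoder, for every finite $n$, reaches only a null set.*

Take this $b$ as the score in a randomized trial, with identity outcome maps and known noise. The score is scalar, so the dimension assumption of WF holds with $n=1$. Yet their premise of an exact fit fails for every $n<m$. Additional independent latent coordinates whose law does not depend on $x$ cannot help, since they can be absorbed into $K$.

## 4 Identification

### 4.1 Identifiability of the Prior

A single covariate dimension beyond $n$ reverses the conclusion of Theorem 1.

**Theorem 3 (Identifiability for $n<m$).** *For each $n$ there is an integer $D_n$ with the following property. Assume that the true model $(N,K)$, of dimension $n$, satisfies:*

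i) *Some open part of $\mathcal X$ has analytic coordinates $(k,s)\in I\times J$, where $I\subset\mathbb R^n$ and $J\subset\mathbb R^{m-n}$ are open boxes and $k$ is the vector of prior variances. For some $k^*\in I$, the $2n+1$ functions $1,\ h_i(k^*,\cdot),\ h_i(k^*,\cdot)^2$ are linearly independent.*

ii) *For some $x$, the only polynomial $q$ of degree at most $D_n$ with $\mathbb E[q(Z)\mid W,X=x]=0$ is $q=0$.*

*Then every model of dimension at most $n$ that fits the same law has dimension $n$ and an equivalent prior.*

Nothing is assumed about the competing decoder. Condition ii) holds for the decoders in the theory of WF, because an injective map followed by fixed Gaussian noise is injective on finite signed measures. Example 1 satisfies both conditions with $m=n+1$ and a scalar outcome.

*Intuitions.* Covariate derivatives of $N_x$ of order at most $r$ are Gaussians times polynomials of degree at most $2r$. Under i), they fill that polynomial space up to lower-order terms. A competitor of the same dimension then has no room for additional independent derivatives. We show that every departure from (1) would create too many.

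For $m\le n$, no other condition on the analytic prior can replace i). This follows from Theorem 1 and the next lemma, applied to the identity decoder.

**Lemma 1 (Contamination).** *For every model $(N,K)$ there is a probability measure $\mu$ such that, for all $\varepsilon\in(0,1)$, the decoder $(1-\varepsilon)K+\varepsilon\mu$ gives a regular law. It satisfies ii) whenever $K$ does.*

### 4.2 Treatment Effects

**Theorem 4 (Effects on both sides of the threshold).**

1) *Let the true proxy model have dimension $n$ and satisfy i) and ii), with $W=(T,B)$. Assume also that no nonzero entire function vanishes on $h(k^*,J)$, and that $f_0^{-1}(A)$ is bounded and has positive volume for some Borel set $A$. Then every fitting proxy model of dimension at most $n$ agrees with it almost everywhere, up to a permutation and a coordinatewise affine change of $z$. In particular, the ATE and the joint law of $(f_0(Z),f_1(Z))$ given $x$ are identified.*
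2) *Let $(T,B)$ have a regular law whose support contains $\{0,1\}^2$. For each $n\ge m+1$, every value in $(\nu_-,\nu_-+1)$ is the ATE of a fitting proxy model of dimension $n$. For $n\ge m+2$, that model can also satisfy the rank condition.*

### 4.3 An Example

Both parts of Theorem 4 can apply to the same data.

**Example 1.** Let $m\ge2$ and $n=m-1$. Put
$$k_i=2+x_i,\qquad h_i=\cos(\omega_ix_m),\qquad \pi(z)=\operatorname{Logistic}(z_1+\dots+z_n).$$
Choose distinct points $z^{(1)},\dots,z^{(N)}$ whose values determine polynomials of degree at most $D_n$. Let $\psi$ equal 1 on $[0,1]$, decrease linearly to 0 on $[1,2]$, and vanish afterwards. Set
$$f_0(z)=\sum_{j=1}^N\frac jN\,\psi\big(|z-z^{(j)}|/\delta\big).$$
Let $f_1$ be any continuous, compactly supported map onto $[0,1]$.

**Corollary 1 (Cost of two extra dimensions).** *For small $\delta$, the ATE in Example 1 is point identified among proxy models of dimension at most $m-1$. Among fitting proxy models of dimension $m+1$, it takes every value in $(\nu_-,\nu_-+1)$, including both signs.*

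## 5 Conclusion

With analytic priors and unrestricted decoders, $m$ is the smallest latent dimension at which Intact-VAE fits every regular law. It is also the smallest at which no condition on the prior can secure identifiability for all decoders satisfying ii). Once injectivity is dropped, the latent dimension is an identifying assumption, and increasing it can remove all the information that the model gave about the effect.

## 6 Proofs

We use two standard results.

- *Randomization* (Kallenberg, 2002, Lemma 3.22). A Markov kernel into a standard Borel space can be realized as a measurable function of its input and an independent uniform variable.
- *Łojasiewicz's structure theorem* (see Krantz and Parks, 2002). The zero set of a real-analytic function is a countable union of analytic submanifolds.

### 6.1 Proof of Theorem 1

**Lemma 2.** *For $\xi\sim\mathcal N(0,1)$ and real $\omega$, the function $\chi(\omega)=\mathbb E|1+\xi|^{i\omega}$ satisfies $|\chi(\omega)|\ge e^{-\pi|\omega|/4}$.*

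*Proof.* Put $v(a)=\mathbb E|a+\xi|^{i\omega}$. The function
$$\mathbb E|h+\sqrt k\,\xi|^{i\omega}=k^{i\omega/2}v(h/\sqrt k)$$
solves the heat equation, so $v''+av'=i\omega v$. Hence $y=|v|^2$ satisfies $y''+ay'=2|v'|^2\ge0$. Since $y$ is even, $y'(0)=0$. The function $e^{a^2/2}y'$ is nondecreasing, so $y'\ge0$ for $a\ge0$. Therefore
$$|\chi(\omega)|^2\ge y(0)=\frac1\pi\Big|\Gamma\Big(\frac{1+i\omega}2\Big)\Big|^2=\frac1{\cosh(\pi\omega/2)}\ge e^{-\pi|\omega|/2}.\qquad\square$$

*Passing to a strip.* By Cauchy's estimates and the identity theorem, for $L$ close to 1, $p(\cdot\mid x)$ is a probability density bounded below by $c/2$ for all $x\in[-L,L]^m$. Put
$$F_w(\theta)=p(w\mid L\tanh\theta_1,\dots,L\tanh\theta_m).$$
For small $\rho>0$, this is holomorphic and bounded by $C$ on a neighborhood of $\{|\operatorname{Im}\theta_i|\le\rho\text{ for all }i\}$. For real $\theta$, define the real functions
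$$\tilde F_w(\theta)=2^{-m}\sum_{\epsilon\in\{\pm1\}^m}F_w(\theta+i\rho\epsilon),\qquad \kappa(u)=\frac1{2\rho\cosh(\pi u/2\rho)} .$$
The Poisson formula for a strip, applied in each variable, gives $F_w=\tilde F_w*\kappa^{\otimes m}$. With $\hat g(\omega)=\int e^{-i\omega u}g(u)\,du$, we have $\hat\kappa(\omega)=1/\cosh(\rho\omega)$.

*Deconvolution.* Define $\kappa_M$ by
$$\hat\kappa_M(\omega)=\frac{\hat\kappa(\omega)}{\chi(\omega/M)}.$$
It is real because $\chi(-\omega)=\overline{\chi(\omega)}$. The derivative $\chi'$ is bounded, since $\log|1+\xi|$ is integrable.

By Lemma 2, for $M\ge\pi/\rho$, both $\hat\kappa_M$ and $\hat\kappa_M'$ are bounded by a fixed multiple of $e^{-\rho|\omega|/2}$. They converge pointwise to $\hat\kappa$ and $\hat\kappa'$ as $M\to\infty$. Thus $\hat\kappa_M\to\hat\kappa$ in $H^1$. Plancherel and Cauchy–Schwarz give $\kappa_M\to\kappa$ in $L^1$. By construction,
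$$\int\kappa_M=1,\qquad \mathbb E\,\kappa_M\big(\cdot+M^{-1}\log|1+\xi|\big)=\kappa. \tag{3}$$

*The decoder.* Let $H_w=\tilde F_w*\kappa_M^{\otimes m}$. Uniformly in $w$,
$$\|H_w-F_w\|_\infty\le C\,\|\kappa_M^{\otimes m}-\kappa^{\otimes m}\|_1\to0 .$$
So $H_w\ge c/4$ for large $M$. Moreover $\int H_w\,\mu(dw)=1$, because $\int\tilde F_w\,\mu(dw)=1$ by analytic continuation. Hence
$$K(dw\mid z)=H_w\big(M^{-1}\log|z_1|,\dots,M^{-1}\log|z_m|\big)\,\mu(dw) \tag{4}$$
is a Markov kernel. Since $\tanh$ has limits at the ends of the strip, dominated convergence extends $K$ continuously to the hyperplanes $z_i=0$.

Under (2), for $i\le m$, we have $Z_i=e^{M\theta_i}(1+\xi_i)$, where $\theta_i=\operatorname{artanh}(x_i/L)$ and the $\xi_i$ are independent standard normals. By (3), the density of $N_xK$ is
$$(\tilde F_w*\kappa^{\otimes m})(\theta)=F_w(\theta)=p(w\mid x).$$
This proves 1).

For 2), the functions $h_i/k_i$ and $1/k_i$ are $\sigma_i^{-1}$ and $\sigma_i^{-2}$. Those that involve the same covariate are distinct nonzero powers of one nonconstant function. So all of them, together with 1, are linearly independent. Equivalence would preserve the set of exponents of $(L+x_1)/(L-x_1)$ among the means. The smallest of these is $M/2$, so different $M$ give inequivalent priors.

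For 3), the ratio $|Z_{m+1}|^5/|Z_{m+2}|^3$ has a continuous law that does not depend on $x$. Given $x$, it is independent of $Z_1,\dots,Z_m$. Transform it to a uniform variable and apply randomization to (4). A standard normal $Z_{m+1}$ serves the same purpose. $\square$

### 6.2 Proof of Theorem 2

For mixtures with $S$ components, let $\theta$ collect the weights, means and covariances. Allow arbitrary real weights, so that $\theta$ ranges over an open set $\Theta\subset\mathbb R^A$. Locally, $\theta\mapsto Q_\theta$ extends to a holomorphic map that is bounded in total variation. It suffices to treat each $S$ separately.

**1)** The function
$$\Phi(x,\theta)=\sum_{j\ge0}2^{-j}\Big(\int b^j\,d(P_x-Q_\theta K)\Big)^2$$
is real-analytic, and it vanishes exactly when $P_x=Q_\theta K$. Suppose the projection of its zero set to $x$ is not null. By the structure theorem and Sard's theorem, the projection is a submersion at some point of one of the submanifolds. Hence $P_x=Q_{\theta(x)}K$ on an open set, with $\theta(x)$ smooth.

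Fix a point of that set. Each derivative of $Q_{\theta(x)}$ of order at most $r$ is a sum of $S$ fixed Gaussian densities times polynomials of degree at most $2r$. On the other side, the derivatives of $p(b\mid x)$ span the functions $e^{(\alpha\cdot\omega)b}p(b\mid x)$ with $|\alpha|\le r$. These are linearly independent, because the numbers $\alpha\cdot\omega$ are distinct. Therefore
$$\binom{r+m}m\le S\binom{2r+n}n\qquad\text{for all }r,$$
which forces $n\ge m$.

**2)** Let $\phi$ be smooth, with $0\le\phi\le1$, equal to 1 on $[0,1]$ and supported in $(-1,2)$. With $\bar x=(x+1)/2$, put
$$p(b\mid x)=1+\frac1{10}\sum_{l\ge1}2^{-l^2}\sum_{j=0}^{2^l-1}\phi(2^l\bar x-j)\cos\big(\pi(2^l+j)b\big).$$
At most three terms of each level are nonzero at any $x$, and derivatives of order $a$ at level $l$ are $O(2^{al-l^2})$. So $p$ is a smooth density and $p\ge\frac12$.

Cover $\Theta$ by countably many balls, on each of which the Taylor polynomial of $Q_\theta$ of degree $q$ has total variation error $O(2^{-q})$. Suppose that parameters in one ball reach a set of $\bar x$ of outer measure $\lambda>0$.

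That set meets at least $\lambda2^l$ dyadic intervals of level $l$. Keep $N\ge\lambda2^{l-1}$ of them whose indices $j$ have the same parity, and choose a reached point $x_j$ in each. Then
$$\Big(\int\cos\big(\pi(2^l+j')b\big)\,dP_{x_j}\Big)_{j,j'}=\frac{2^{-l^2}}{20}\,I_N .$$
Replacing each $Q_\theta$ by its Taylor polynomial gives a matrix of rank at most $(q+1)^A$, at operator distance $O(2^{l-q})$. For $q=2l^2$ and large $l$, this matrix is invertible. Thus $\lambda2^{l-1}\le(2l^2+1)^A$ for all large $l$, a contradiction. $\square$

### 6.3 Proof of Theorem 3

Primes denote the competing model. If its dimension is below $n$, pad it with unused standard normal coordinates. The conclusion (1) will show that there are none.

*Preparation.* The independence in i) is the nonvanishing of a determinant at $2n+1$ points, so it persists for $k$ near $k^*$. By analyticity, it then holds on every open subset of $J$. Condition ii) is the nonvanishing of a determinant that is analytic in $x$, so it holds on a dense open set.

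We may therefore shrink $I\times J$ and choose an open ball $\mathcal E$ of directions in $\mathbb R^{m-n}$ such that:

- the independence in i) holds for every $k\in I$;
- ii) holds at every point;
- $\gamma_i:=\partial_eh_i\ne0$ at every point, for all $i$ and all $e\in\mathcal E$.

Fix a point and a direction $e\in\mathcal E$. Write $\partial_j=\partial/\partial k_j$. The operator $\partial_k^\beta\partial_e^l$ has *order* $|\beta|+l$ and *weight* $2|\beta|+l$. Let $\mathcal O_r$ and $\mathcal W_r$ be the spans of those of order at most $r$ and weight at most $r$, respectively. Then $\mathcal O_{r/2}\subset\mathcal W_r\subset\mathcal O_r$.

Put $\Omega=r^n/n!$. All error terms below have constants depending only on $n$. We fix a multiple $r$ of 8 that is large enough for the four contradictions below, and set $D_n=2r$.

*Derivatives as polynomials.* Let $G=\exp\big(h\cdot\xi+\frac12\sum_ik_i\xi_i^2\big)$ be the moment generating function of $N_x$. For an operator $D$, put
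$$[D]=DG/G\in\mathbb R[\xi],$$
evaluated at the fixed point. Define $G'$ and $[D]'\in\mathbb R[\eta]$ in the same way. For $D\in\mathcal O_r$,
$$[D]'=0\ \Longrightarrow\ DP_x=0\ \Longrightarrow\ [D]=0. \tag{5}$$
The second implication is ii), since $DN_x=qN_x$ with $\deg q\le2r$.

By the chain rule, $[\partial_k^\beta\partial_e^l]$ is a sum, over partitions of the differentiations into blocks, of products of derivatives of $\log G$. Put $u_j=\xi_j^2/2$ and $v=\gamma\cdot\xi$. The blocks $\partial_j$, $\partial_e$ and $\partial_e^2$ give $u_j+\partial_jh\cdot\xi$, $v$ and $\partial_e^2h\cdot\xi$. Every other block gives a polynomial whose degree is at most its weight minus 2.

Hence, if $R(U_1,\dots,U_n,V)$ is homogeneous of weight $d$,
$$[R(\partial_k,\partial_e)]=R(u,v)+\sum_j(\partial_jh\cdot\xi)\,R_{U_j}(u,v)+\tfrac12(\partial_e^2h\cdot\xi)\,R_{VV}(u,v)+(\text{degree}\le d-2). \tag{6}$$

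*The dimension budget.* Sign changes of the $\xi_i$ fix $u$ and send $v$ to $2^n$ distinct linear forms. So the polynomials $u^\beta v^l$ with $l<2^n$ are linearly independent. By (6),
$$\dim[\mathcal O_r]\ge2^n\Omega-O(r^{n-1}).$$
Also $\dim[\mathcal O_r]'\le\binom{2r+n}n$, and by (5) the map $[D]'\mapsto[D]$ is a well-defined linear surjection. Consequently its kernel has dimension $O(r^{n-1})$, and
$$\dim[\mathcal O_r]'=2^n\Omega+O(r^{n-1}). \tag{7}$$
The same argument applies with $r/2$ in place of $r$. Since $[\mathcal W_r]$ consists of polynomials of degree at most $r$, the bound on the kernel gives
$$\dim\{([D],[D]'):D\in\mathcal W_r\}=\dim[\mathcal W_r]'\le\Omega+O(r^{n-1}). \tag{8}$$
We repeatedly use the fact that polynomials, or pairs of polynomials, are linearly independent if their top-degree parts are.

**Step 1: the competing variances have full rank.** Let $w_0,w_1,\dots,w_n$ be the quadratic parts of $\partial_e\log G',\partial_1\log G',\dots,\partial_n\log G'$. We claim that they span all diagonal quadratic forms.

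Otherwise, choose a basis $y_1,\dots,y_n$ of these forms such that every $w_j$ lies in the span of $y_1,\dots,y_{n-1}$. Expand the chain rule for an operator of order at most $r$. Each term is a product of some number $p$ of the $w_j$ and a polynomial of degree at most $r-p$. Such a term lies in the span of
$$\eta^\epsilon y^\alpha,\qquad \epsilon\in\{0,1\}^n,\quad |\alpha|+\alpha_n\le r .$$
There are only $2^{n-1}\Omega+O(r^{n-1})$ of these, contradicting (7).

**Step 2: the competing variances do not depend on $s$.** Suppose $w_0\neq0$. By Step 1, $w_0$ and some $n-1$ of the other $w_j$ form a basis, so they are algebraically independent. Consider $\partial_k^\beta\partial_e^l$ with $\beta$ supported on those $n-1$ indices and
$$|\beta|\le r/8,\qquad r/2<l\le3r/4 .$$
These operators lie in $\mathcal W_r$. Their polynomials $[\cdot]'$ have independent top parts $w^\beta w_0^l$, of degree greater than $r$. Their number is at least a positive multiple of $r^n$.

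The space $[\mathcal W_r]'$ also contains $[\mathcal O_{r/2}]'$, which has degree at most $r$ and dimension $\Omega+O(r^{n-1})$. This contradicts (8).

Thus $\partial_ek'=0$ at every point and for every $e\in\mathcal E$, so $k'$ is a function of $k$. Formula (6) now holds for the competitor, with $u_j'=w_j$ and $v'=\partial_eh'\cdot\eta$. The $u_j'$ are algebraically independent.

**Step 3: the axes agree.** Define the polynomial $P(U,V)$, of weight $2^n$, by
$$P(u,V)=\prod_{\epsilon\in\{\pm1\}^n}\Big(V-\sum_i\epsilon_i\gamma_i\xi_i\Big).$$
Then $P(u,v)=0$ and $P_V(u,v)\neq0$. Differentiating the first identity gives
$$\xi_jP_{U_j}(u,v)=-\gamma_jP_V(u,v). \tag{9}$$

Suppose $P(u',v')\neq0$. The operators $\partial_k^\beta\partial_e^l$ with $l<2^n$ have top pairs $(u^\beta v^l,u'^\beta v'^l)$. The operators $\partial_k^\beta P(\partial_k,\partial_e)$ have top pairs $(0,u'^\beta P(u',v'))$. Those of weight at most $r$ give $(1+2^{-n})\Omega+O(r^{n-1})$ independent pairs, contradicting (8).

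So $P(u',v')=0$. In an extension field of $\mathbb R(\eta)$, we can therefore choose square roots $\zeta_j$ of $2u_j'$ such that $v'=\gamma\cdot\zeta$. They are algebraically independent over $\mathbb R$.

Substituting $\xi=\zeta$ in (9) leaves its right side nonzero, and shows that $\zeta_j\in\mathbb R(\eta)$. A rational function whose square is a nonzero quadratic form is a linear form. This square has no cross terms, so $\zeta_j$ is a multiple of one coordinate. After a permutation, $\zeta_j=a_j\eta_j$ with $a_j\ne0$. That is,
$$\partial_jk_i'=a_i^2\delta_{ij},\qquad \partial_eh_i'=a_i\,\partial_eh_i .$$

These identities hold at all points and for all $e\in\mathcal E$. By continuity, the permutation and the signs of the $a_i$ are constant. Hence $k_i'$ and $a_i$ depend only on $k_i$, and
$$h_i'=a_i(k_i)\,h_i+b_i(k).$$

**Step 4: the coefficients are constant.** At the fixed point, substitute $\eta_i=\xi_i/a_i$. Then $u'=u$, $v'=v$ and $\partial_e^2h'\cdot\eta=\partial_e^2h\cdot\xi$. Writing $\dot a_i=da_i/dk_i$, we have
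$$\ell_j:=\partial_jh'\cdot\eta-\partial_jh\cdot\xi=\sum_i\frac{\partial_jb_i+\delta_{ij}\dot a_ih_i}{a_i}\,\xi_i .$$
Put $\Delta=\sum_j\ell_jP_{U_j}(u,v)$. Apply (6), for both models, to $R=U^\beta V^lP$ with $l<2^n$ and weight $d\le r$. Both polynomials have degree at most $d-1$, and their parts of degree $d-1$ differ by $u^\beta v^l\Delta$.

If $\Delta\ne0$, these top pairs are independent modulo pairs with equal entries. Together with the top pairs $(u^\beta v^l,u^\beta v^l)$, they give $2\Omega+O(r^{n-1})$ independent pairs, contradicting (8).

Thus $\Delta=0$, and (9) gives $\sum_j\gamma_j\ell_j/\xi_j=0$. Comparing Laurent coefficients,
$$\partial_jb_i=0\quad(i\neq j),\qquad \sum_j\frac{\dot a_jh_j+\partial_jb_j}{a_j}\,\partial_eh_j=0 .$$
The second identity holds for all $e\in\mathcal E$. It says that
$$\sum_j\frac{\frac12\dot a_jh_j^2+(\partial_jb_j)\,h_j}{a_j}$$
is constant in $s$. By i), $\dot a_j=\partial_jb_j=0$. So (1) holds on $I\times J$, and by analyticity on $\mathcal X$. $\square$

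### 6.4 Proof of Lemma 1

On a small complex neighborhood of $\mathcal X$, we have $|N_x(z)|\le C\bar N(z)$ for one sufficiently wide Gaussian density $\bar N$. Take $\mu=\bar NK$. The density of $N_xK$ with respect to $\mu$ is
$$\mathbb E_{\bar N}\big[N_x(Z)/\bar N(Z)\mid W=w\big],$$
which is holomorphic and bounded by $C$. After contamination, the density is at least $\varepsilon$ on $\mathcal X$.

If the new decoder annihilates $qN_x$, comparing total masses gives $\int q\,dN_x=0$. Then $K$ annihilates $qN_x$ too. $\square$

### 6.5 Proof of Theorem 4

**1)** By Theorem 3, after a change of latent coordinates, $h'=h$ and $k'=k+c$. Write $c=c^+-c^-$ for the positive and negative parts, and let $\Gamma_v$ denote convolution with $\mathcal N(0,\operatorname{diag}v)$.

For a Borel set $E$, the function $\Gamma_{k^*}K(E\mid\cdot)-\Gamma_{k^*+c}K'(E\mid\cdot)$ is entire and vanishes on $h(k^*,J)$. So it is zero. Gaussian convolution is injective on bounded functions, and cancelling $\Gamma_{k^*-c^-}$ gives
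$$\Gamma_{c^-}K(E\mid\cdot)=\Gamma_{c^+}K'(E\mid\cdot)\quad\text{a.e.} \tag{10}$$

Take $E=\{0\}\times A$. The function $K(E\mid\cdot)$ is nonzero and has bounded support. If some $c_i>0$, the left side of (10) vanishes for large $|z_i|$. The right side is a nonnegative function smoothed in direction $i$, so it would vanish almost everywhere. This is a contradiction, and hence $c^+=0$.

If $c^-\ne0$, then (10) makes $K'(\{0\}\times A^c\mid z)$ positive almost everywhere. It also makes $K'(\{0\}\times A\mid z)$ positive on a set of positive volume. This is impossible, since $f_0'(z)$ lies in only one of $A$ and $A^c$.

So $c=0$ and $K=K'$ almost everywhere. Since $0<\pi<1$, the kernel determines $\pi$, $f_0$ and $f_1$.

**2)** Let $K\ge(c/4)\mu$ be the decoder (4). Write $K_t(\cdot\mid z)$ and $\mu_t$ for the restrictions to arm $t$. Let $e_t(z)$ be the mass of $K_t$, which is bounded away from zero.

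Fix $\varepsilon>0$. By the support assumption, there are probability measures $R_t$, with bounded densities with respect to $\mu_t$, such that $R_1$ lives on $[0,\varepsilon]$ and $R_0$ on $[1-\varepsilon,1]$. For small $\delta>0$, put
$$\lambda_t(z)=\frac{e_t(z)-\delta}{1-2\delta}>0,\qquad \lambda_0+\lambda_1=1 .$$
Given $z$, draw a type $S=t$ with probability $\lambda_t$. Given $S=t$, draw independently
$$B_{1-t}\sim R_{1-t},\qquad B_t\sim\frac{K_t-\delta\lambda_{1-t}R_t}{(1-\delta)\lambda_t},\qquad T=t\text{ with probability }1-\delta .$$
The middle measure has mass one, and it is nonnegative for small $\delta$, uniformly in $z$. Summing over types shows that $(T,B_T)$ has law $K(\cdot\mid z)$. Moreover,
$$0\le\mathbb E[B_1-B_0]-\nu_-=\mathbb E\,[\,(1-T)B_1+T(1-B_0)\,]\le\varepsilon+\delta .$$

Exchanging the endpoints at which $R_0$ and $R_1$ live gives an effect within $\varepsilon+\delta$ of $\nu_-+1$. Mixing the two constructions with an independent coin gives every intermediate value.

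Finally, generate the coin and $(S,B_0,B_1)$ by randomization from $Z_1,\dots,Z_m$ and the uniform variable in the proof of Theorem 1, part 3). Set $f_t(Z)=B_t$ and $\pi(Z)=\delta+(1-2\delta)S$. This is the required proxy model. $\square$

### 6.6 Proof of Corollary 1

Take $s=x_m$. If an entire function vanishes at $(\cos\omega_1s,\dots,\cos\omega_ns)$ for $s$ in an interval, it does so for all real $s$. By Kronecker's theorem it vanishes on $[-1,1]^n$, and so identically. This gives the uniqueness assumption of Theorem 4, and also i).

For small $\delta$, the bumps of $f_0$ are disjoint. Up to a null set, $\{f_0=j/N\}$ is then the ball of radius $\delta$ around $z^{(j)}$. Thus
$$\mathbb E[q(Z)\mid T=0,B=j/N,X=0]\to q(z^{(j)})\qquad(\delta\to0).$$
The limiting linear map is injective on polynomials of degree at most $D_n$, so ii) holds for small $\delta$. Take $A=(0,1]$ and apply Theorem 4, part 1).

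For regularity, take $\mu=P_0$. Where $B\neq0$, the density is a conditional average of $N_x(Z)/N_0(Z)$ over a fixed bounded set. At each of the two atoms $(t,0)$, it is a positive analytic function of $x$. So the law is regular.

Its support contains $\{0,1\}^2$, since both $f_t$ are continuous and onto. The two atoms give $-1<\nu_-<0$. Apply Theorem 4, part 2). $\square$

## 7 Discussions

The threshold is exact for stochastic decoders. For deterministic decoders, the least dimension that fits all regular laws is $m$ or $m+1$, and we do not determine which. Likewise, Corollary 1 leaves dimension $m$ open.

Theorem 1 does not refute the noise conjecture of WF within Gaussian decoders with injective means, because its decoders need not have that form. Theorem 3 shows that, under its conditions, learning the noise does not affect identifiability of the prior up to (1).

All statements concern exact population laws. The priors (2) may have a very wide range of variances, and we have not optimized $D_n$. Approximate fits with a bounded range, and finite-sample rates below the threshold, are left for future work.
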